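# The Price of an Unknown Sobolev Radius in Significance Tests for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network significance test of Horel and Giesecke (2020) requires a bound $B$ on a Sobolev norm of the regression function, and its critical value grows like $B^2$. We determine how much power any test must give up to keep its level uniformly over a ball of radius $B$. The $d$ features have an unknown density between $1/\Gamma$ and $\Gamma$, and the error law is unknown. Power is evaluated under standard normal errors and the least favorable density. For $B=n^b$ we find the exact exponent of the smallest detectable effect in every fixed direction. It starts at $1/2$, passes through two further regimes, and reaches zero at $b=2s/(d-1)$, where $s$ is the Sobolev order. For larger $b$, and for tests valid for every $B$, there is a sharp threshold: alternatives in the unit ball become detectable at uniform distance $\log\Gamma/\sqrt{2\log n}$ from the null. The detection boundary for the mean squared partial derivative is then of order $(\log n)^{-(1-1/s)}$.

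## 1. Introduction

A significance test is most useful when it can be calibrated without knowing the regression function. Horel and Giesecke (2020) propose such a test for single-layer neural networks. Their statistic estimates $\lambda_j$, the mean squared partial derivative with respect to feature $j$. They assume that the regression function lies in a Sobolev ball of order $s=\lfloor d/2\rfloor+2$ and radius $B$. Their critical value is a constant multiple of
$$B^2r_n^{-2},\qquad r_n=(n/\log n)^{\frac{d+1}{2(2d+1)}}.$$
It is free of the error variance but not of $B$. They note that overstating $B$ costs power, and they estimate it from auxiliary noise variables. This raises two questions. How much power must a conservative $B$ cost? And can a data-driven rule remove $B$ altogether?

We answer both questions for arbitrary tests whose level holds uniformly over the null. The feature density is unknown and lies between $1/\Gamma$ and $\Gamma$. Unless stated otherwise, power refers to standard normal errors and the least favorable density.

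A conservative radius can cost far less than $B^2$. If $B=n^b$ with $b<2s/(d-1)$, the smallest detectable $\lambda_j$ in a fixed direction is $n^{-2\kappa(b)+o(1)}$, for an explicit function $\kappa$ with three linear pieces. On the first piece the exponent does not deteriorate at all. In every dimension $d\ge3$ there are radii for which $B^2r_n^{-2}$ diverges while effects with $\lambda_j=o(r_n^{-2})$ remain detectable.

Removing the radius is expensive. A test valid for every $B$ cannot detect effects within uniform distance $(1-\eta)\log\Gamma/\sqrt{2\log n}$ of the null, for any fixed $\eta>0$. A simple counting test shows that the constant is sharp. With logistic errors, there are fixed alternatives against which no such test has nontrivial power at any sample size. Thus no method of estimating $B$ combines uniform validity with a polynomial detection rate.

After a review of earlier work, Section 2 sets up the problem and Section 3 states the results. Section 4 constructs the tests that attain the bounds, and Section 5 concludes. The proofs are in Appendix A.

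### 1.1 Related Literature

Kernel-based significance tests are studied by Racine (1997) and Lavergne et al. (2015), among others. Tests for networks and other black-box models include Dai et al. (2021), Shen et al. (2022), Mandel and Barnett (2023) and Giesecke et al. (2025). Lundborg et al. (2024) obtain minimax rates for significance testing over fixed smoothness classes, and we borrow their device of learning a direction on part of the sample. To our knowledge, the cost of requiring validity over a growing ball has not been determined.

Shah and Peters (2020) prove that conditional independence cannot be tested without assumptions. Neykov et al. (2021) give minimax rates under smoothness, and Kim et al. (2022) relate the impossibility to the absence of ties in the conditioning variable. Our Lemma 10 uses the same mechanism. Two-sided density bounds change the conclusion, however: under Gaussian errors testing becomes possible, at a logarithmic rate. These bounds act like the sensitivity parameter of Rosenbaum (2002). That extreme responses are especially resistant to hidden bias is familiar from that literature (Rosenbaum, 2010).

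Technically, the closest work concerns variance estimation under a rough design. Robins et al. (2008) use close pairs of observations. Aronow and Lopatto (2026) and Dobriban et al. (2026) correct such pairs by local polynomials, and we use their contrasts. Aronow and Lopatto also prove a nearly matching lower bound. Our polynomial lower bound follows its architecture: truncated interpolation, signed corrections absorbed into a common design prior, a squared partition of unity, and reweighting of the prior. Our second regime is the analogue of their rate for a mean effect.

We go beyond that work in three ways. Its lower bound uses error laws that vary with the features, which the present model excludes, whereas ours uses independent Gaussian errors. Our third regime improves on the rate given by corrected pairs, which reaches exponent zero already at $b=(s+1)/(d-1)$. Finally, the logarithmic regime has no counterpart at a fixed radius.

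## 2. Model, Hypotheses, and Power Envelope

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f_0(X)+\epsilon,\qquad X\in\mathcal X=[0,1]^d,\quad d\ge3,$$
and $\epsilon$ is independent of $X$. Write $X=(T,Z)$, where $T=X_j$ is the tested feature and $Z$ collects the other $q=d-1$ features.

Let $s=\lfloor d/2\rfloor+2$. Put $\Theta_B=\{f\in H^s(\mathcal X):\|f\|_{H^s}\le B\}$ for $1\le B\le\infty$. Fix $\Gamma>1$, and let $\mathcal P$ be the set of densities on $\mathcal X$ with $1/\Gamma\le p\le\Gamma$. The null hypothesis is
$$H_0:\ \lambda_j(f_0)=\int_{\mathcal X}\Big(\frac{\partial f_0}{\partial x_j}\Big)^2dx=0 .$$
Weighting $\lambda_j$ or the squared norm by $p$ changes it by at most a factor $\Gamma$. Horel and Giesecke assume only a bounded, positive density. Restricting to $\mathcal P$ strengthens our lower bounds and is an additional assumption for our upper bounds.

Let $\mathcal N(B)$ consist of the laws with $p\in\mathcal P$, $f_0\in\Theta_B$, $\lambda_j(f_0)=0$, $\mathbb E\epsilon=0$ and $\mathbb E\epsilon^2\le1$. Fix $\alpha\in(0,1)$. A possibly randomized test $\psi$ is *$B$-valid* if it rejects with probability at most $\alpha$ under every law in $\mathcal N(B)$. This is stronger than pointwise asymptotic level. Our results neither use nor contradict pointwise limit theorems.

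Let $\mathbb E_{p,f}$ denote expectation under density $p$, regression function $f$ and standard normal errors. The *power envelope* is
$$\beta_n(B,f)=\sup_{\psi\ B\text{-valid}}\ \inf_{p\in\mathcal P}\ \mathbb E_{p,f}\,\psi\ \ge\ \alpha .$$
We take alternatives in $\Theta_1$, so that $B$ measures how much the radius is overstated. With $\bar f(z)=\int_0^1f(t,z)\,dt$, the $L^2$ and uniform distances from $f$ to the functions of $z$ alone are
$$\Delta(f)=\|f-\bar f\|_2,\qquad \omega(f)=\tfrac12\max_{t,t',z}|f(t,z)-f(t',z)| .$$

## 3. Asymptotic Analysis

### 3.1 An Overstated Radius

Let $b_1=s/q-1/2$, $b_2=s/q-1/4$ and $b_3=2s/q$. Define the continuous function
$$
\kappa(b)=\begin{cases}
\dfrac12, & 0\le b\le b_1,\\[2mm]
\dfrac{s+1-qb}{q+2}, & b_1\le b\le b_2,\\[2mm]
\dfrac{(q+4)(2s-qb)}{(q+2)(4s+q)}, & b_2\le b\le b_3 .
\end{cases}
$$

**Theorem 1 (Power envelope for a polynomial radius).** *Let $0\le b<b_3$.*

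1. *If $\gamma>\kappa(b)$, then $\beta_n(n^b,f)\to\alpha$ uniformly over $f\in\Theta_1$ with $\|f\|_\infty\le n^{-\gamma}$.*
2. *If $0<\gamma<\kappa(b)$, then $\beta_n(n^b,f)\to1$ uniformly over $f\in\Theta_1$ with $\Delta(f)\ge n^{-\gamma}$.*

*In particular, for every fixed $v\in\Theta_1$ with $\lambda_j(v)>0$, the alternatives $n^{-\gamma}v$ are detectable for $0<\gamma<\kappa(b)$ and undetectable for $\gamma>\kappa(b)$.*

The exponent comes from the following scales, with $B=n^b$:
$$h_*=\min\{n^{-1/q},(nB^2)^{-2/(4s+q)}\},\qquad A_*=Bh_*^s,\qquad \Psi(\delta)=n^2h_*^q\,\delta^2\min\{1,\delta/A_*\}^q .$$
Informally, oscillations of a null function on scales coarser than $h_*$ can be removed or noticed. Oscillations of width $h_*$ and height $A_*$ cannot. To see an effect of size $\delta$ against them, one compares observations whose $Z$ values are within $h_*\min\{1,\delta/A_*\}$. These pairs carry information $\Psi(\delta)$.

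For $b<b_3$, substitution shows that $A_*$ is a negative power of $n$ and that
$$nh_*^q\le1,\qquad n^2h_*^qA_*^4\le1,\qquad \Psi(n^{-\kappa(b)})=1. \tag{1}$$
The first relation is an equality for $b\le b_2$, and the second for $b\ge b_2$. Also $n^{-\kappa(b)}\le A_*$ for $b\ge b_1$.

Both $b_2$ and $\kappa(b_2)=(d+3)/(4d+4)$ exceed $(d+1)/(4d+2)$, the exponent of $r_n$. So at $B=n^{b_2}$ the quantity $B^2r_n^{-2}$ diverges, although effects with $\lambda_j=o(r_n^{-2})$ can be detected.

### 3.2 An Unknown Radius

Let $\omega_n=\log\Gamma/\sqrt{2\log n}$.

**Theorem 2 (Sharp logarithmic threshold).** *Let $b>b_3$, $n^b\le B\le\infty$ and $0<\eta<1$.*

1. *Under the uniform density and standard normal errors, every $B$-valid test has power at most $\alpha+o(1)$, uniformly over $f\in\Theta_1$ with $\omega(f)\le(1-\eta)\omega_n$.*
2. *The test $\psi_n$ of Section 4.2 is $\infty$-valid. It satisfies $\mathbb E_{p,f}\psi_n\to1$ uniformly over $p\in\mathcal P$ and $f\in\Theta_1$ with $\omega(f)\ge(1+\eta)\omega_n$.*

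Even this slow rate depends on light tails.

**Proposition 3 (Heavier tails).** *Let $X$ be uniform. Let $\epsilon$ have a smooth positive density $\ell$ with $|(\log\ell)'|\le L$, such as a logistic or Student density. If $f_0\in\Theta_1$ and $L\,\omega(f_0)<\log\Gamma$, then every $\infty$-valid test has power at most $\alpha$, for every $n$.*

Knowing the error law does not restore the rate $r_n$, whose exponent exceeds $1/4$. The next bound parallels the $n^{-1/4}$ barrier for honest confidence balls (Baraud, 2004).

**Proposition 4 (Known error law).** *Let $B\ge n^{b_3}$ and $\gamma>1/4$. Suppose $\psi_n$ has level $\alpha$ over the laws in $\mathcal N(B)$ with standard normal errors. Then $\inf_{p\in\mathcal P}\mathbb E_{p,f}\psi_n\le\alpha+o(1)$, uniformly over $f\in\Theta_1$ with $\|f\|_\infty\le n^{-\gamma}$.*

A procedure that appends noise variables, fits a network and estimates $B$ is a randomized test, and our bounds hold for every $\alpha<1$. Hence, if its power tends to one against alternatives as in Theorem 2(1) or Proposition 3, its size over $\mathcal N(\infty)$ also tends to one.

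The lower bounds persist if level is required only when the errors are Gaussian and $f_0$ is itself a single-layer logistic network, of unrestricted width and weights. Indeed, our null laws have Gaussian errors and smooth regression functions of $z$, and such networks are dense in $C^s$ (Hornik et al., 1990).

### 3.3 Detection Boundary for the Gradient Functional

The envelope allows a different test for each alternative. We now require a single test. Let $\rho_n(B)$ be the infimum of those $\rho$ for which some $B$-valid test has $\mathbb E_{p,f}\psi\ge(1+\alpha)/2$ for all $p\in\mathcal P$ and all $f\in\Theta_1$ with $\lambda_j(f)\ge\rho$.

**Theorem 5 (Detection boundary).**

1. *If $b<b_3$ and $\kappa(b)\le s/(2s+d)$, then $\rho_n(n^b)=n^{-2\kappa(b)(1-1/s)+o(1)}$.*
2. *If $b>b_3$ and $n^b\le B\le\infty$, then $\rho_n(B)\asymp(\log n)^{-(1-1/s)}$.*

For example, the simulations of Horel and Giesecke have $d=8$ and $s=6$. The transitions then occur at $b=5/14$, $17/28$ and $12/7$. Their scale $r_n^{-2}$ is $n^{-9/17+o(1)}$, whereas $\rho_n(\infty)\asymp(\log n)^{-5/6}$.

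## 4. Constructing the Tests

### 4.1 A Screened Pair Test

Fix $b<b_3$ and $0<\gamma<\kappa(b)$. The test takes as input a pilot function $v\in\Theta_1$ with $\delta:=\Delta(v)\ge n^{-\gamma}$. The pilot may be a specified alternative, or a network or other estimate fitted to held-out data. Set
$$\eta=\frac{\kappa(b)-\gamma}{q},\qquad h=\frac1{\lceil1/h_*\rceil},\qquad R=\lceil n^\eta\max\{1,A_*/\delta\}\rceil,\qquad u=v-\bar v .$$
Subtract $\bar v(Z_i)$ from each response. From the first half of the data take two disjoint samples with independent Poisson$(n/8)$ sizes, and accept if there are not enough observations.

Partition $[0,1]^q$ into cells $Q$ of side $h$, and each cell into subcells of side $h/R$. Observations are assigned to cells by their $Z$ values. A cell is *paired* if it holds exactly two points $(X,Y),(X',Y')$ of the first sample and they share a subcell. For such a cell put $W_Q=u(X)-u(X')$.

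**Case I: $b\le b_2$.** Fix a set of points in $(0,1)^q$ that is unisolvent for polynomials of degree less than $s$. Surround them by disjoint balls in $(0,1)^q$, small enough that every choice of one point per ball is unisolvent with uniformly Lipschitz Lagrange polynomials. A paired cell is *used* if each ball, rescaled to $Q$, holds exactly one point $(X_a,Y_a)$ of the second sample. With $L_a$ the Lagrange polynomials of the points $Z_a$, put
$$D_Q=Y-Y'-\sum_a\{L_a(Z)-L_a(Z')\}Y_a .$$

**Case II: $b>b_2$.** Every paired cell is *used*, and $D_Q=Y-Y'$. The second sample screens for rough null functions, by a quadratic statistic of the kind used in signal detection (Ingster and Suslina, 2003). Divide the cells into cubes of side $h'=h/\lceil\log^2n\rceil$. Let
$$U=\frac1{n^2h'^q}\sum\tanh(Y)\tanh(Y'),$$
where the sum runs over the cubes holding exactly two points of the second sample. The screen is *passed* if $U\le n^\eta(A_*^2+\delta^2)$ and all responses in the second sample satisfy $|Y|\le\log n$.

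Let $W$ and $D$ be the vectors indexed by the used cells. The test rejects if
$$\langle W,D\rangle>\tfrac12|W|^2 \tag{2}$$
and, in Case II, the screen is passed.

**Proposition 6 (Size and power of the pair test).** *Uniformly over pilots $v\in\Theta_1$ with $\Delta(v)\ge n^{-\gamma}$, the size over $\mathcal N(n^b)$ tends to zero. For every sequence $\iota_n\to0$, the power under standard normal errors tends to one, uniformly over these pilots, $p\in\mathcal P$, and $f_0\in\Theta_1$ with $\|f_0-v\|_2\le\iota_n\Delta(v)$.*

### 4.2 A Tail Counting Test

For $n\ge2$, let $N=\lceil\log n\rceil$ and $y_n=\sqrt{2\log n}-(\log n)^{1/4}$. Consider all quadruples $(I,I',S,y)$ of the following form. The sets $I\ne I'$ are intervals of the grid of mesh $1/N$ on $[0,1]$, the set $S$ is a cube of the same grid on $[0,1]^q$, and $y\in N^{-1}\mathbb Z\cap[-N,N]$. Let $M_n$ be the number of quadruples. For each one define
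$$\mathcal A=\{Z\in S\}\cap\big(\{T\in I,\ Y>y+y_n\}\cup\{T\in I',\ Y<y-y_n\}\big),$$
and define $\mathcal A'$ by exchanging $I$ and $I'$. Let $k_1$ and $k$ count the observations in $\mathcal A$ and in $\mathcal A\cup\mathcal A'$. The test rejects if, for some quadruple,
$$k_1>\frac{\Gamma^2}{1+\Gamma^2}\,k+\sqrt{\frac k2\log\frac{M_n}\alpha}. \tag{3}$$

## 5. Conclusion

When the feature density is bounded above and below, the Sobolev radius can be overstated by a power of $n$ without changing the exponent of detectable effects in a fixed direction. Dropping the radius entirely leaves only logarithmic rates under Gaussian errors, and can leave no power under heavier tails. We have not determined the subpolynomial factors in Theorem 1, the precise rate at $b=b_3$, or $\rho_n(n^b)$ when $\kappa(b)>s/(2s+d)$.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $n$, the density, the regression function or the pilot. We write $\varphi_\sigma$ for the $N(0,\sigma^2)$ density, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. We use three standard facts.

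* **(F1)** Functions in $\Theta_1$ are uniformly bounded and uniformly Lipschitz, since $s>d/2+1$. Also $\|F\|_{H^1}\le C\|F\|_2^{1-1/s}\|F\|_{H^s}^{1/s}$ (Adams and Fournier, 2003).
* **(F2)** Let $g\in H^s([0,1]^q)$, and partition the cube into cells $Q$ of side $h$. There are polynomials $g_Q$ of degree less than $s$ such that $e_Q=\sup_Q|g-g_Q|+h\sup_Q|\nabla(g-g_Q)|$ satisfies $h^q\sum_Qe_Q^2\le Ch^{2s}\|g\|_{H^s}^2$. This is the Bramble–Hilbert lemma combined with Sobolev embedding (Brenner and Scott, 2008, Chapter 4).
* **(F3)** Under standard normal errors, least squares over $\Theta_1$ has $L^2$ error $O_P(n^{-s/(2s+d)})$, uniformly over $f_0\in\Theta_1$ and $p\in\mathcal P$. This follows from the sup-norm entropy bound $O(\varepsilon^{-d/s})$ for $\Theta_1$ (van der Vaart and Wellner, 1996, Section 3.4).

Fix a smooth $\chi$ with compact support in $(-1,1)^q$ and $\sum_{l\in\mathbb Z^q}\chi(\cdot-l)^2=1$. When $1/h$ is an integer and $l\in\{0,\dots,1/h\}^q$, put $\chi_l(z)=\chi(z/h-l)$. Call
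$$E_l=\{(t,z)\in\mathcal X: z/h-l\in(-1,1)^q\}$$
a *patch*. Each point lies in at most $2^q$ patches.

### A.1 Polynomial Lower Bounds

For a function $F$ on $E^k$, let $\|F\|_\otimes$ be the infimum of $\sum_r\prod_i\|F_{r,i}\|_\infty$ over countable representations $F(x)=\sum_r\prod_{i\le k}F_{r,i}(x_i)$ with measurable factors. This norm is submultiplicative and dominates the supremum norm.

**Lemma 7 (Prescribing a posterior).** *Fix $K\in\mathbb N$, $\tau\in(0,1)$ and a strictly positive probability vector $(\pi_a)_{a\in\Xi}$ on a finite set. There is $\varepsilon_0>0$, depending only on these, with the following property. For $1\le k\le K$, let $H_{k,a}$ be symmetric functions on $E^k$ with $\sum_aH_{k,a}=0$ and $\|H_{k,a}\|_\otimes\le\varepsilon_0$. Then there is a random pair $(w,\xi)$, with $w:E\to[1-\tau,1+\tau]$ and $\xi\in\Xi$, such that for $1\le k\le K$,*
$$\mathbb E\Big[1_{\{\xi=a\}}\prod_{i\le k}w(x_i)\Big]=\big(\pi_a+H_{k,a}(x)\big)\,\mathbb E\prod_{i\le k}w(x_i).$$

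*Proof.* Let $\mathcal W$ be the set of measurable functions $E\to[1-\tau,1+\tau]$. All measures on $\mathcal W$ below have countable support. The $k$th moment of such a measure $\nu$ is $\int w^{\otimes k}\,\nu(dw)$.

We first show that symmetric functions $F_1,\dots,F_K$ are the moments of a signed measure with total mass zero and variation at most $C\max_k\|F_k\|_\otimes$. By polarization, $F_k=\sum_rc_rG_r^{\otimes k}$ with $\|G_r\|_\infty\le1$ and $\sum_r|c_r|\le C\|F_k\|_\otimes$. For polynomials in $(y_1,y_2)$ of degree at most $K$, the coefficient of $y_1^0y_2^k$ is a fixed finite linear combination of values at points with $|y_1-1|+|y_2|\le\tau$. Apply this combination to $(y_1+y_2G_r)^{\otimes m}$, for $0\le m\le K$. The result is $G_r^{\otimes k}$ if $m=k$, and zero otherwise. Summing over $r$ and $k$ proves the claim.

Hence for each $w\in\mathcal W$ and $a\in\Xi$ there is a signed measure $\nu_{w,a}$ with mass zero, moments $H_{k,a}w^{\otimes k}$, and variation at most $C\varepsilon_0$. Subtracting the average over $a$ leaves these moments unchanged, so we may assume $\sum_a\nu_{w,a}=0$.

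For small $\varepsilon_0$, the kernel $\mathcal K(w,\cdot)=\sum_a|\nu_{w,a}|/\pi_a$ has mass at most $1/2$. Let $\mu_0$ be the point mass at the constant function $1$, and let $\mu$ be the probability measure proportional to $\sum_{r\ge0}\mu_0\mathcal K^r$. Then $\mu\mathcal K\le\mu$, so
$$\mu_a:=\pi_a\mu+\int\nu_{w,a}\,\mu(dw)\ \ge\ \pi_a(\mu-\mu\mathcal K)\ \ge\ 0,\qquad\sum_a\mu_a=\mu .$$
The joint law $\mathbb P(w\in\cdot\,,\xi=a)=\mu_a$ has the required moments. ∎

Fix $K\ge2$. For $u\in\mathbb R^q$, form the vector of the $J$ monomials of degree less than $K$. Let $\varrho(u)\ge1$ be its Euclidean norm, and let $e(u)$ be the corresponding unit vector. For points $x_i=(t_i,z_i)$ of a patch $E_l$, write $u_i=z_i/h-l$.

**Lemma 8 (Truncated interpolation).** *Let $\|f\|_\infty\le\delta$, $A>0$, $M\in\mathbb N$ and $1\le k\le K$. There is a symmetric map $\theta_k:E_l^k\to\mathbb R^J$ whose coordinates have $\otimes$-norm at most $C(\delta/A)2^M(1+M)^K$, and*
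$$A\langle\theta_k(x),e(u_i)\rangle=c_i\,\chi(u_i)f(x_i),\qquad 1\le i\le k .$$
*Here $c_i=c_i(u_1,\dots,u_k)\in[0,1]$ equals one if $k=1$, and*
$$\int_{(-1,1)^{qk}}(1-c_i)\le C2^{-qM}(1+M)^K .$$

*Proof.* Let $\vartheta$ be smooth and radially nonincreasing, equal to one for $|u|\le2\sqrt q$ and to zero for $|u|\ge4\sqrt q$. Put $\vartheta_m(u)=\vartheta(2^mu)-\vartheta(2^{m+1}u)$. These functions are nonnegative, have integral at most $C2^{-qm}$, and sum over $m\ge0$ to one for $0<|u|\le2\sqrt q$.

Let $V_m(u)=\vartheta_m(u)u/|u|^2=2^mV_0(2^mu)$. The function $V_0$ is smooth with compact support. So the Fourier coefficients of $V_m$ on a fixed large cube have absolute sum at most $C2^m$. By the addition formulas for sine and cosine, the coordinates of $V_m(u_i-u_{i'})$ have $\otimes$-norm at most $C2^m$.

Let $\theta_k$ be the coefficient vector of the polynomial
$$u\mapsto\frac1A\sum_{i=1}^k\varrho(u_i)\chi(u_i)f(x_i)\sum_{|\mathbf m|\le M}\ \prod_{i'\ne i}\big\langle u-u_{i'},V_{m_{i'}}(u_i-u_{i'})\big\rangle .$$
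Here $\mathbf m=(m_{i'})_{i'\ne i}$ has nonnegative integer entries with sum $|\mathbf m|$. Symmetry is clear, and submultiplicativity gives the norm bound. At $u=u_i$ only the $i$th term survives. This gives the identity, with
$$c_i=\sum_{|\mathbf m|\le M}\prod_{i'\ne i}\vartheta_{m_{i'}}(u_i-u_{i'}).$$
Almost everywhere, $1-c_i$ is the same sum over $|\mathbf m|>M$. Its integral is at most $C\sum_{m>M}(1+m)^K2^{-qm}$. ∎

**Proposition 9 (Indistinguishable nulls).** *Let $\delta=n^{-\gamma}$. Let $h,A>0$ depend on $n$, with $1/h$ an integer. Suppose that for some $\eta>0$ each of*
$$A,\qquad\frac\delta A,\qquad nh^q,\qquad n^2h^qA^4,\qquad n^2h^q\delta^2\Big(\frac\delta A\Big)^q,\qquad\frac{A}{Bh^s} \tag{4}$$
*is $O(n^{-\eta})$. Then $\beta_n(B,f)\le\alpha+o(1)$ uniformly over $\|f\|_\infty\le\delta$. If also $nA^4\to0$, this remains true when level is required only for standard normal errors.*

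*Proof.* Fix an integer $K\ge2$ with $K\eta>1$.

*Step 1: the prior on one patch.* Let $\Xi\subset\mathbb R^J$ be the product grid of the $K+1$ Gauss quadrature nodes for $N(0,1)$. Let $L_a$, $a\in\Xi$, be its tensor Lagrange polynomials. Define
$$\pi_a(\theta)=\mathbb EL_a(\theta+\zeta),\qquad\zeta\sim N(0,I_J).$$
Each $\pi_a$ is a polynomial, and $\pi_a(0)>0$ because Gauss weights are positive. The weights $\pi(\theta)$ sum to one and have the same moments as $N(\theta,I_J)$ up to order $K$.

Choose $M$ with $2^M\le(A/\delta)(\log n)^{-K-1}<2^{M+1}$, so that $M=O(\log n)$. The maps $\theta_k$ of Lemma 8 then have $\otimes$-norm $O(1/\log n)$. So do the functions $H_{k,a}=\pi_a(\theta_k)-\pi_a(0)$. Choose $\tau$ with $\{(1+\tau)/(1-\tau)\}^{2^q}\le\Gamma$. For large $n$, Lemma 7 gives a pair $(w_l,\xi_l)$ on each patch. Take these pairs independent, and set $w_l=1$ outside $E_l$.

*Step 2: two mixtures.* Put
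$$w=\prod_lw_l,\qquad \mathcal I=\int_{\mathcal X}w,\qquad p=\frac w{\mathcal I},\qquad g(z)=A\sum_l\chi_l(z)\langle\xi_l,e(z/h-l)\rangle .$$
Then $p\in\mathcal P$, and $\|g\|_{H^s}\le CAh^{-s}\le B$ for large $n$. Reweight the law of the pairs by $\mathcal I^n/\mathbb E\mathcal I^n$, and draw $n$ features from $p$. Under the null mixture, the regression function is $g$ and the errors are $N(0,\sigma^2)$ with $\sigma^2=1-A^2$. Under the alternative mixture, the regression function is $f$ and the errors are $N(0,1)$. It suffices to show that the total variation distance between the mixtures tends to zero.

The features have the same law under both mixtures, and any $k$ of them have joint density at most $\Gamma^k$. Let $\mathcal G$ be the event that no patch holds more than $K$ features. Then
$$\mathbb P(\mathcal G^c)\le Ch^{-q}(nh^q)^{K+1}=Cn(nh^q)^K\to0 .$$

Relative to the original product prior and Lebesgue measure, the joint density of the pairs and the features is proportional to $\prod_l\prod_iw_l(x_i)$. So the $\xi_l$ are independent given the features. On $\mathcal G$, an occupied patch has $\xi_l\sim\pi(\theta^{(l)})$, where $\theta^{(l)}$ is the map of Lemma 8 evaluated at the features in $E_l$. Unoccupied patches do not affect the responses.

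*Step 3: Gaussian replacement.* Condition on features in $\mathcal G$. Replace the $\xi_l$ of the occupied patches, one at a time, by independent $N(\theta^{(l)},I_J)$ vectors.

With the other patches fixed, $\xi_l$ translates the Gaussian response density by a vector that is linear in $\xi_l$ and has length at most $\sqrt KA|\xi_l|$. Expand this translation to order $K$ in $L^1$. The remainder has norm at most $C(A|\xi_l|)^{K+1}$. The polynomial part has the same expectation under both laws of $\xi_l$. There are at most $2^qn$ occupied patches, so the total cost in total variation is $O(nA^{K+1})=o(1)$.

*Step 4: comparison of Gaussians.* After replacement, the responses are $N(\mu,\Sigma)$ given the features, where
$$\mu_i=f(X_i)\sum_l\chi_l(Z_i)^2c_{l,i},\qquad\Sigma=\sigma^2I_n+A^2G .$$
Here $c_{l,i}$ is the factor of Lemma 8. The matrix $G$ is positive semidefinite with unit diagonal, and $G_{ii'}=0$ unless $X_i$ and $X_{i'}$ share a patch.

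Since $y-1-\log y\le(y-1)^2$ for $y\ge1/2$, twice the Kullback–Leibler divergence from the alternative is at most
$$\delta^2\sum_l\sum_{i:X_i\in E_l}(1-c_{l,i})+\|\Sigma-I_n\|_F^2 .$$
Patches with one feature contribute nothing to the first term. By Lemma 8, its expectation on $\mathcal G$ is at most
$$C\delta^2h^{-q}\sum_{k=2}^K(nh^q)^k\,2^{-qM}(1+M)^K\ \le\ Cn^2h^q\delta^2(\delta/A)^q(\log n)^C\to0 .$$
The matrix $\Sigma-I_n$ has zero diagonal, so the second term has expectation at most $Cn^2h^qA^4\to0$. Pinsker's and Jensen's inequalities prove the first assertion. For the second, take $\sigma=1$, which adds $nA^4$ to the last bound. ∎

**Proof of Theorem 1(1).** If $\gamma>1/2$, compare $f$ with the zero function under the uniform density and standard normal errors. The divergence is at most $n^{1-2\gamma}/2\to0$. This covers $b\le b_1$.

For $b>b_1$, take $h=1/\lceil n^\eta/h_*\rceil$ and $A=n^{-\eta}Bh^s$. By (1) and the remarks around it,
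$$\delta/A\le Cn^{\kappa(b)-\gamma+(s+1)\eta},\qquad n^2h^q\delta^2(\delta/A)^q\le Cn^{(q+2)(\kappa(b)-\gamma)+qs\eta}.$$
The other four quantities in (4) are $O(n^{-\eta})$. So Proposition 9 applies for small $\eta$. ∎

**Proof of Proposition 4.** Apply the second assertion of Proposition 9 with $h=1/\lceil n^{2/q}\rceil$ and $A=n^{-\gamma'}$, where $1/4<\gamma'<\gamma$. ∎

### A.2 Polynomial Upper Bounds

**Proof of Proposition 6.** The Poisson samples fit into the data with probability tending to one. We may therefore treat them as independent Poisson processes.

After subtracting $\bar v$, a null regression function is some $g(z)$ with $\|g\|_{H^s}\le2B$. An alternative is a uniformly bounded $f$ with $\|f-u\|_2\le\iota_n\delta$. Let $m=n^2(h/R)^q$. Since $\Psi(\delta)/\delta^2$ is nondecreasing, (1) gives
$$m\delta^2\ge cn^{-q\eta}\Psi(\delta)\ge cn^{\kappa(b)-\gamma},\qquad m\le n^{1-q\eta},\qquad\frac{A_*^2+\delta^2}{R^2}\le2n^{-2\eta}\delta^2. \tag{5}$$

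*Step 1: the comparison (2).* The expected number of points in a cell is bounded. Hence, for symmetric $F\ge0$,
$$\mathbb E\big[1_{\{Q\text{ used}\}}F(X,X')\big]\asymp n^2\sum_{S\subset Q}\iint_{([0,1]\times S)^2}F, \tag{6}$$
where $S$ runs over subcells. In Case I this also uses $nh^q\asymp1$, which bounds below the probability of the independent condition on the second sample. In particular, a cell is used with probability of order $mh^q$.

Since $\int_0^1u(t,z)\,dt=0$, relation (6) gives $\mathbb E|W|^2\asymp m\delta^2$. The cells contribute independent bounded terms, so $\operatorname{Var}|W|^2\le C\,\mathbb E|W|^2$. By (5), $|W|^2\asymp m\delta^2\to\infty$ with probability tending to one.

Write $D[F]$ for the contrasts computed from the values of a function $F$. Given the features, the errors contribute to $\langle W,D\rangle$ a centered term with variance at most $C|W|^2$. This term is $o_P(|W|^2)$. By the Cauchy–Schwarz inequality, with probability tending to one, (2) holds if $|D[f]-W|^2=o_P(m\delta^2)$, and fails if $|D[g]|^2=o_P(m\delta^2)$.

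*Step 2: power.* In Case I, $|L_a(Z)-L_a(Z')|\le C/R$. Given that a cell is used, each $X_a$ has density at most $Ch^{-q}$. So in both cases
$$\mathbb E|D[f]-W|^2\le Cm\big(\|f-u\|_2^2+R^{-2}\|f\|_2^2\big)=o(m\delta^2).$$

In Case II, $n^2h^qA_*^4\asymp1$. Under either hypothesis, independence of the cubes gives
$$\operatorname{Var}U\le\frac C{n^2h'^q}\le CA_*^4(\log n)^{2q}. \tag{7}$$
Under the alternative, symmetry of the errors gives $|\mathbb E[\tanh Y\mid X]|\le|f(X)|$. Thus $\mathbb EU\le C\|f\|_2^2\le C\delta^2$. By (7) and the Gaussian tail bound, the screen is passed with probability tending to one. This proves the power statement.

*Step 3: size in Case I.* By (F2), $h^q\sum_Qe_Q^2\le CA_*^2$. The contrast annihilates $g_Q$, so $|D_Q[g]|\le Ce_Q/R$. By (5),
$$\mathbb E|D[g]|^2\le CmA_*^2/R^2=o(m\delta^2).$$

*Step 4: size in Case II.* Let $G(y)=\mathbb E\tanh(y+\epsilon)$. This function is increasing and 1-Lipschitz. Since $\mathbb P(|\epsilon|\le2)\ge3/4$, it has a zero $y_0\in[-4,4]$, and $G'\ge c$ on $[-5,5]$. Hence $|G(y)|\ge c\min\{1,|y-y_0|\}$, uniformly over the error laws.

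Put $a_Q=\sup_Q|g_Q-y_0|$. Equivalence of norms on polynomials gives $h\sup_Q|\nabla g_Q|\le Ca_Q$. This has two consequences:
$$h\sup_Q|\nabla g|\le C(a_Q+e_Q), \tag{8}$$
$$a_Q>4e_Q\ \Longrightarrow\ |g-y_0|\ge a_Q/4\ \text{ on a subset of $Q$ of volume at least }ch^q. \tag{9}$$
Call $Q$ *heavy* if $a_Q>\max\{4e_Q,8\log n\}$, and *light* otherwise. Let $\mathcal V$ be the total volume of the heavy cells, and let $\mathcal E=h^q\sum_{Q\text{ light}}a_Q^2$. These quantities are nonrandom, and there are three possibilities.

First, suppose $\mathcal V>(\log n)/n$. By (9), the number of responses in the second sample with $|Y|>\log n$ is Poisson with mean at least $c\log n$. The screen fails with probability tending to one.

Second, suppose $\mathcal V\le(\log n)/n$ and $\mathcal E>n^{3\eta/2}(A_*^2+\delta^2)$. Apply $yy'\ge\frac12y^2-\frac12(y-y')^2$ to the values of $G\circ g$ at two points of a cube, and use (8). A light cell then contributes to $\mathbb EU$ at least
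$$c\int_QG(g)^2-\frac{Ch^q(a_Q^2+e_Q^2)}{\log^4n}.$$
Moreover $\int_QG(g)^2\ge ch^q(a_Q^2-16e_Q^2)/\log^2n$. This is trivial if $a_Q\le4e_Q$, and otherwise follows from (9) and $a_Q\le8\log n$. A heavy cell contributes at least $-Ch^q$. Since $A_*^2\ge n^{-1/2}\ge\mathcal V$, for large $n$ we obtain
$$\mathbb EU\ge c\,\mathcal E/\log^2n-CA_*^2 .$$
By (7), the screen again fails with probability tending to one.

Third, suppose $\mathcal V\le(\log n)/n$ and $\mathcal E\le n^{3\eta/2}(A_*^2+\delta^2)$. The probability that some heavy cell is used is at most $Cm\mathcal V$, which tends to zero by (5). By (8) and (5), the light cells contribute to $\mathbb E|D[g]|^2$ at most
$$CmR^{-2}(\mathcal E+A_*^2)\le Cn^{-\eta/2}m\delta^2 .$$
So (2) fails with probability tending to one. All the bounds are uniform, which completes the proof. ∎

**Proof of Theorem 1(2).** Use Proposition 6 with pilot $v=f$. The test is $n^b$-valid for all large $n$. ∎

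### A.3 The Logarithmic Regime

Call a collection of points *separated* if no two share a patch. Limits in the next lemma are taken along any sequence of constructions, in which $n$ may grow or stay fixed.

**Lemma 10 (Isolated observations).** *Fix $1<\Gamma_0<\Gamma$. Let $w:\mathcal X\to[1/\Gamma_0,\Gamma_0]$ and $g=g(z)$ be random functions such that the pairs $(w(x_i),g(z_i))$ are mutually independent at separated points. For $0<\sigma\le1$, put*
$$\bar p(x,y)=\mathbb E[w(x)\varphi_\sigma(y-g(z))].$$
*Let $p_1$ be a probability density on $\mathcal X\times\mathbb R$. Suppose $n^2h^q\to0$, $n\|\bar p-p_1\|_1\to0$ and $\mathbb P(g\in\Theta_B)\to1$. Then every $B$-valid test has power at most $\alpha+o(1)$ against $p_1$.*

*Proof.* Let $\mathcal I=\int w$. Then $|\mathbb E\mathcal I-1|\le\|\bar p-p_1\|_1$ and $\operatorname{Var}\mathcal I\le Ch^q$. So there are events $\mathcal G$, with probability tending to one, on which $g\in\Theta_B$ and $n|\mathcal I-1|=o(1)$ uniformly. On $\mathcal G$, eventually $w/\mathcal I\in\mathcal P$. Hence a $B$-valid test satisfies
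$$(1-\alpha)\mathbb P(\mathcal G)\le\mathbb E\Big[1_{\mathcal G}\,\mathcal I^{-n}\int(1-\psi)\prod_iw(x_i)\varphi_\sigma(y_i-g(z_i))\Big].$$
Configurations that are not separated contribute at most $Cn^2h^q$. On the others, use $\mathcal I^{-n}\le1+o(1)$, drop the indicator and factor the expectation. This gives
$$1-\alpha\le(1+o(1))\int(1-\psi)\,\bar p^{\otimes n}+o(1).$$
Finally, $\|\bar p^{\otimes n}-p_1^{\otimes n}\|_1\le(1+\|\bar p-p_1\|_1)^n-1\to0$. ∎

For $f\in\Theta_1$, let $f^\circ(z)$ be the midpoint of the range of $f(\cdot,z)$. By (F1) it is bounded and Lipschitz. So $f_h^\circ=\sum_l\chi_l^2f^\circ(hl)$ is smooth, and
$$\|f-f^\circ_h\|_\infty\le\omega(f)+Ch,\qquad\|f_h^\circ\|_{H^s}\le Ch^{-s}.$$
Let $\zeta=\sum_l\chi_l\xi_l$, with independent standard normal $\xi_l$. Each $\zeta(z)$ is standard normal, and the values at separated points are independent.

**Proof of Theorem 2(1).** Fix $\nu\in(2/q,b/s)$ and $\tau\in(1-\eta,1)$. Put
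$$h=1/\lceil n^\nu\rceil,\qquad g=f_h^\circ+\tau\zeta,\qquad\sigma^2=1-\tau^2,\qquad a=(f-f_h^\circ)/\tau .$$
Then $n^2h^q\to0$ and $\mathbb E\|g\|_{H^s}^2\le Ch^{-2s}=o(n^{2b})$. With $y_*=\sqrt{2\log n}$, define
$$w(x)=\begin{cases}\exp\{a(x)\zeta(z)-a(x)^2/2\},&|\zeta(z)|\le y_*,\\1,&\text{otherwise.}\end{cases}$$
We have $y_*\|a\|_\infty\le\tau^{-1}(1-\eta)\log\Gamma+o(1)$. So for large $n$, $w$ lies in $[1/\Gamma_0,\Gamma_0]$ for a fixed $\Gamma_0<\Gamma$.

Without the truncation, weighting by $w(x)$ would shift the mean of $\zeta(z)$ to $a(x)$. Then $\bar p$ would equal $p_1(x,y)=\varphi_1(y-f(x))$ exactly. The truncation changes it in $L^1$ by at most
$$4\bar\Phi(y_*-\|a\|_\infty)\le\frac{Ce^{-y_*^2/2}}{y_*}=o(1/n).$$
Lemma 10 therefore applies to any sequence of such $f$, which gives the uniform statement. ∎

**Proof of Proposition 3.** Fix $n$. Let $F$ be the distribution function of $\ell$, write $f=f_0$, and put
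$$g=f_h^\circ+F^{-1}(\Phi(\zeta)),\qquad w(x)=\frac{\ell(g(z)-f(x))}{\ell(g(z)-f_h^\circ(z))}.$$
The function $g$ is smooth, and $|\log w|\le L(\omega(f)+Ch)$. Since $g(z)-f_h^\circ(z)$ has density $\ell$, we get $\bar p(x,y)=(\ell*\varphi_\sigma)(y-f(x))$. Let $h\to0$ and $\sigma\to0$, and apply Lemma 10 with $p_1(x,y)=\ell(y-f(x))$. ∎

**Proof of Theorem 2(2).** Under the null, the conditional law of $Y$ given $X$ depends only on $Z$. Also $\int_Ip(t,z)\,dt\le\Gamma^2\int_{I'}p(t,z)\,dt$ for any two grid intervals. Thus $\mathbb P(\mathcal A)\le\Gamma^2\mathbb P(\mathcal A')$. The two events are disjoint. Given $k$, the count $k_1$ is therefore binomial with success probability at most $\Gamma^2/(1+\Gamma^2)$. Hoeffding's inequality and a union bound show that (3) has level $\alpha$.

Now let $\omega(f)\ge(1+\eta)\omega_n$, and put $a=(1+\eta/2)\omega_n$. By (F1) and $1/N=o(\omega_n)$, for large $n$ some quadruple has $f\ge y+a$ on $I\times S$ and $f\le y-a$ on $I'\times S$. Let $P_0=\mathbb P(X\in(I\cup I')\times S)\ge N^{-d}/\Gamma$. Then
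$$\mathbb P(\mathcal A)\ge P_0\bar\Phi(y_n-a),\qquad\mathbb P(\mathcal A')\le P_0\bar\Phi(y_n+a)\le e^{-2ay_n}P_0\bar\Phi(y_n-a).$$
Since $e^{2ay_n}\to\Gamma^{2+\eta}$, the success probability eventually exceeds $\Gamma^2/(1+\Gamma^2)$ by a fixed amount. Moreover $n\mathbb P(\mathcal A)\ge\exp\{c(\log n)^{3/4}\}$ for large $n$, while $\log M_n=O(\log\log n)$. So $k/\log M_n\to\infty$ in probability, and (3) holds with probability tending to one, uniformly. ∎

### A.4 The Gradient Functional

**Proof of Theorem 5.** Applying (F1) to $f-\bar f$ gives
$$\lambda_j(f)\le C\Delta(f)^{2-2/s}\le C\omega(f)^{2-2/s},\qquad f\in\Theta_1. \tag{10}$$
Conversely, for $0<\delta\le1$ let $f_\delta(t,z)=(s+1)^{-1/2}\delta\sin(\delta^{-1/s}t)$. This function lies in $\Theta_1$, and
$$\omega(f_\delta)\le\|f_\delta\|_\infty\le\delta,\qquad\lambda_j(f_\delta)\ge c\,\delta^{2-2/s}.$$
Part 2 follows from Theorem 2, using (10) for the upper bound and $f_{\omega_n/2}$ for the lower bound. The lower bound in part 1 follows from Theorem 1(1), with $\delta=n^{-\gamma}$ and $\gamma\downarrow\kappa(b)$.

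For the upper bound in part 1, fix $0<\gamma<\kappa(b)$. Let $v$ be the least squares estimator over $\Theta_1$, computed from the second half of the data. Accept if $\Delta(v)<n^{-\gamma}$, and otherwise run the test of Section 4.1 with pilot $v$. By Proposition 6, this test is $n^b$-valid for large $n$.

If $\lambda_j(f_0)\ge Cn^{-2\gamma(1-1/s)}$ with $C$ large, then (10) gives $\Delta(f_0)\ge2n^{-\gamma}$. Since $\gamma<s/(2s+d)$, fact (F3) gives $\|v-f_0\|_2\le n^{-\gamma}/\log n$ with probability tending to one. On this event $\Delta(v)\ge n^{-\gamma}$, and Proposition 6 applies with $\iota_n=1/\log n$. Letting $\gamma\uparrow\kappa(b)$ completes the proof. ∎
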